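# The Exact Hyper-Parameter Regions for Convergence of ADAM in On-line Learning of Static and Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines the hyper-parameters for which recursive ADAM converges globally when it is applied to nonlinear systems with dependent data. Wigren, Zhang and Mattsson treated the limit $\beta_2\to1$ and, for symmetric gradient noise, the point $\beta_1=\beta_2=0$. Here convergence to the stationary points of the criterion is proved for all $\beta_1\le\beta_2$, including the default values, when the gradient noise is a symmetric process. The noise may be coloured and need not have a density. For every $\beta_1>\beta_2$ the statement is false. The exact regions are also found for marginally symmetric noise and for general noise. When only the output disturbance is symmetric, a gradient dominance condition gives convergence to the true system, without bias, for every fixed $\beta_2$ close enough to one.

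## I. INTRODUCTION

ADAM [1] can be run recursively in time, and it then becomes a prediction error algorithm for on-line identification. Wigren, Zhang and Mattsson [2] analysed this algorithm with the averaging theory of Ljung [3]. Their main result, Theorem 4 of [2], gives global convergence under a boundedness condition in two limiting cases. In the first, $\beta_2\to1$, so that the second moment is a sample average. In the second, $\beta_1=\beta_2=0$ and the gradient components are symmetrically distributed. Neither case contains the values used in practice, such as $\beta_1=0.9$, $\beta_2=0.999$.

Much more is known for independent data. ADAM can fail for fixed hyper-parameters [4]. It reaches a neighbourhood of the stationary points when $\beta_2$ is large [5], and it converges when $\beta_2$ tends suitably to one [6]. The average updating direction for fixed hyper-parameters was introduced in [7] and developed into an ODE method in [8]. The closest result is the symmetry theorem of Dereich, Do, Jentzen and von Wurstemberger [9]. For a quadratic criterion, i.i.d. two-point data and $\beta_1^2<\beta_2$, it states that ADAM finds the minimizer exactly when the data are symmetric. Its proof uses monotonicity of the average direction.

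Dynamic systems produce dependent gradients. In that setting, [10] proves local convergence of recurrent and adaptive algorithms, with $\beta_2\to1$ for ADAM, and [11] treats recurrent learning with plain gradient steps. Zheng, Jin and Guo [12] bound the tracking error of ADAM for nonstationary data under sector and excitation conditions. They require small $\beta_1$ and $1-\beta_2$, and their bound does not vanish for fixed $\beta_2<1$. Exact global convergence for fixed filters and dependent data does not appear to have been characterized.

The first contribution of this paper is a monotonicity property of the average updating direction, valid for every bounded stationary noise process when $\beta_1\le\beta_2$. The second is global convergence in the following regions, with a single limit point when the criterion is analytic.

| Gradient noise | Convergence holds for all systems if and only if |
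|---|---|
| General | $\beta_2=1$ (sample average) |
| Symmetric marginal distributions | $\beta_2=1$ or $\beta_1=\beta_2=0$ |
| Symmetric as a process | $\beta_1\le\beta_2$ |

Sufficiency in the first two rows corresponds to the two cases of [2]. The third contribution gives convergence to the true system for fixed $\beta_2<1$ without symmetric gradient noise. The fourth proves necessity in all three rows. In particular, the condition $\beta_1^2<\beta_2$ of the i.i.d. theory is not sufficient for coloured symmetric noise.

Section II defines the model and the algorithm, and Section III develops the averaging tool. Convergence is proved in Section IV and necessity in Section V. Section VI concludes.

## II. THE RECURSIVE ALGORITHM

### A. Model Structure

Time is counted in samples. The model has input $u$, state $\hat x$, parameter vector $\theta\in\mathbb R^d$ and any number of outputs:

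$$\hat x(t+1,\theta)=\mathcal A(\hat x(t,\theta),u(t),\theta),\qquad \hat y(t,\theta)=\mathcal C(\hat x(t,\theta),u(t),\theta).\tag{1}$$

This covers static models and the structured recurrent neural network of [2]. With subscripts denoting Jacobians, the state and output gradients obey

$$\Psi(t+1,\theta)=\mathcal A_x\Psi(t,\theta)+\mathcal A_\theta,\qquad \psi^\top(t,\theta)=\mathcal C_x\Psi(t,\theta)+\mathcal C_\theta .\tag{2}$$

Let $y$ be the measured output, and put $z=(y,u)$, $\chi=(\hat x,\Psi)$, $\varepsilon=y-\hat y$ and $g=-\psi\varepsilon$. Then (1) and (2) take the form

$$\chi(t+1,\theta)=H(\chi(t,\theta),z(t),\theta),\qquad g(t,\theta)=\Gamma(\chi(t,\theta),z(t),\theta).\tag{3}$$

From now on, the argument $(t,\theta)$ refers to the stationary solution for fixed $\theta$, constructed in Lemma 1. The criterion is

$$V(\theta)=\tfrac12E|\varepsilon(t,\theta)|^2 .\tag{4}$$

### B. Algorithm

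Products and functions of vectors are taken element-wise. Let $\epsilon>0$, $0\le\beta_1<1$, $0\le\beta_2\le1$ and $h(v)=1/(\epsilon+\sqrt v)$. With $m(0)=0$ and deterministic $\hat\theta(0)$ and $\chi(1)$, the algorithm is

$$\begin{aligned}
g(t)&=\Gamma(\chi(t),z(t),\hat\theta(t-1)),\\
m(t)&=\beta_1m(t-1)+(1-\beta_1)g(t),\qquad \hat m(t)=m(t)/(1-\beta_1^t),\\
\hat v(t)&=\textstyle\sum_{k=1}^t\beta_2^{t-k}g^2(k)\big/\sum_{k=1}^t\beta_2^{t-k},\\
\hat\theta(t)&=\hat\theta(t-1)-\alpha(t)\,h(\hat v(t))\,\hat m(t),\\
\chi(t+1)&=H(\chi(t),z(t),\hat\theta(t)).
\end{aligned}\tag{5}$$

For $\beta_2<1$ this is ADAM with both bias corrections. For $\beta_2=1$, $\hat v$ is the sample average that represents the limit $\beta_2\to1$ in [2].

## III. AVERAGING ANALYSIS

### A. The Average Updating Direction

Below, $|\cdot|$ is the Euclidean norm and $\|X\|=(E|X|^2)^{1/2}$. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. The $\sigma$-algebra $\mathcal F_t$ is generated by the data up to time $t$, and $E_t=E[\,\cdot\,|\mathcal F_t]$.

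For a bounded sequence $x$ and $\beta_j<1$, define

$$M_jx(t)=(1-\beta_j)\sum_{k\ge0}\beta_j^kx(t-k),\qquad F[x]=h(M_2x^2)\,M_1x.\tag{6}$$

For $\beta_2<1$ the average updating direction is $-f(\theta)$, where $f(\theta)=EF[g(\cdot,\theta)]$. This is the counterpart for dependent data of the vector field of [7]. Since $\sqrt{M_2x^2}$ is a weighted Euclidean norm,

$$\Big|\sqrt{M_2x^2}-\sqrt{M_2x'^2}\Big|\le\sqrt{M_2(x-x')^2}\le\sum_{k\ge0}\beta_2^{k/2}|x(t-k)-x'(t-k)|.\tag{7}$$

Hence $|F[x](t)-F[x'](t)|\le C\sum_k\rho^k|x(t-k)-x'(t-k)|$ for uniformly bounded sequences.

### B. Conditions

The following *standing conditions* are assumed throughout. M1 and M2 are the precise form in which the smoothness and stability requirements of [2] are used here. S1 is the mixing condition of [2], stated jointly in $t$.

- **M1:** $\mathcal A$ and $\mathcal C$ have locally Lipschitz first derivatives.
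- **M2:** The model set $\mathcal D_M\subset\mathbb R^d$ is compact. For each $R\ge0$ there are $C_R<\infty$ and $\rho_R<1$ with the following property. For any fixed $\theta\in\mathcal D_M$ and any data sequence in the set $\mathcal Z$ of A1, two solutions of (3) with $|\chi(0)|,|\chi'(0)|\le R$ satisfy $|\chi(k)|\le C_R$ and $|\chi(k)-\chi'(k)|\le C_R\rho_R^k|\chi(0)-\chi'(0)|$.
- **G1:** The gains are deterministic and positive, and $t\alpha(t)\to\bar\alpha\in(0,\infty)$.
- **A1:** $\{z(t)\}_{t\in\mathbb Z}$ is strictly stationary, with values in a compact set $\mathcal Z$.
- **S1:** For each $s$ there is a $\mathcal Z$-valued process $\{z_s^0(t)\}_{t>s}$, independent of $\mathcal F_s$, with $\|z(t)-z_s^0(t)\|\le C\rho^{t-s}$.

A signal $x(t,\theta)$ is said to have *fading memory* if it is a bounded, time invariant function of $\theta\in\mathcal D_M$ and of $z(t),z(t-1),\dots$ that changes by at most

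$$C|\theta-\theta'|+C\sum_{k\ge0}\rho^k|z(t-k)-z'(t-k)|$$

when $(\theta,z)$ is replaced by $(\theta',z')$. Sums, products, $M_1$ and $F$ preserve this property.

Let $x$ have fading memory and mean $\bar x(\theta)$, and let $\theta'\in\mathcal D_M$ be $\mathcal F_{t-j}$-measurable. Then

$$\|E_{t-j}\,x(t,\theta')-\bar x(\theta')\|\le C\rho^j .\tag{8}$$

To see this, replace the data after time $t-j$ by $z^0_{t-j}$, and the earlier data by a fixed point of $\mathcal Z$. The resulting random function $x^0(\theta)$ is independent of $\mathcal F_{t-j}$. By S1, $\|\sup_\theta|x(t,\theta)-x^0(\theta)|\|\le C\rho^j$, which gives (8).

### C. The Convergence Analysis Tool

The algorithm has no projection, so a boundedness condition is retained.

*The Boundedness Event:* $\mathcal B$ is the event on which both of the following hold.

1. Along some infinite subsequence, $\hat\theta(t_k)\in\mathcal D_M$ and $(\chi(t_k),m(t_k))$ is bounded.
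2. $\hat\theta(t)$ has no cluster point on $\partial\mathcal D_M$.

The first item corresponds to the boundedness condition of [2], with the filter state included. The second excludes the boundary alternative in Theorem 4 of [2].

**Lemma 1.** The recursion (3) has a stationary solution with fading memory, and $\nabla V(\theta)=Eg(t,\theta)$ in the interior of $\mathcal D_M$. On $\mathcal B$, all signals of (5) are bounded, $\hat\theta(t)$ eventually stays in a compact subset of that interior, and

$$\hat\theta(t)-\hat\theta(t-1)=O(1/t),\qquad g(t)-g(t,\hat\theta(t-1))=O(1/t).$$

*Proof:* The solutions started from $0$ at time $-N$ are bounded by $C_0$. By M2 they converge as $N\to\infty$, uniformly in $\theta$ and the data. The limit is $\chi(t,\theta)$. For finite $N$, $\Psi$ is the derivative of $\hat x$, and uniform convergence preserves this relation. Thus $\nabla V=Eg$.

Next, let $\chi'(k+1)=H(\chi'(k),z'(k),\theta'(k))$, where $z'(k)\in\mathcal Z$, $\theta'(k)\in\mathcal D_M$ and $|\chi'(k)|\le R$ for $s\le k\le t$, with $R\ge C_0$. Put $\delta(k)=|z'(k)-z(k)|+|\theta'(k)-\theta|$, and choose $L$ with $C_R\rho_R^L\le1/2$.

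On a block of $L$ samples, use M1 to compare $\chi'$ with the solution of (3) that has the same initial value. Then use M2 to compare that solution with $\chi(\cdot,\theta)$. The distance between $\chi'$ and $\chi(\cdot,\theta)$ is halved over the block, up to $C$ times the sum of $\delta$ over the block. Iteration gives

$$|\chi'(t)-\chi(t,\theta)|\le C\rho^{t-s}+C\sum_{k=s}^{t-1}\rho^{t-k}\delta(k).\tag{9}$$

Fading memory follows by letting $s\to-\infty$.

On $\mathcal B$, take $R$ that bounds $|(\chi(t_k),m(t_k))|$ and exceeds $\sup|(\chi(t,\theta),M_1g(t,\theta))|$ by at least two. By M2 and $\beta_1<1$, there is an $L$ such that, with the parameter frozen in $\mathcal D_M$, a pair $(\chi,m)$ of norm at most $R$ has norm at most $R-1$ after $L$ samples.

Start at a large $s=t_k$. Since $h\le1/\epsilon$, induction over these $L$ samples shows that $\hat\theta$ moves by $O(1/s)$, and that the running pair is within $O(1/s)$ of the frozen one. The distance from $\hat\theta$ to $\partial\mathcal D_M$ is eventually bounded below. Hence $\hat\theta$ stays in $\mathcal D_M$, and the pair has norm at most $R$ at time $s+L$. Repeating the argument proves boundedness and the bound on the increments. Finally, apply (9) with $\theta=\hat\theta(t-1)$ and $s=\lceil t/2\rceil$. ∎

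Let $G>0$ be a bound on $|g(t,\theta)|$ over $\mathcal D_M$. When $\hat\theta(t-1)$ is interior to $\mathcal D_M$, define $e(t)$ by

$$\hat\theta(t)=\hat\theta(t-1)-\alpha(t)\big(\bar f(t)+e(t)\big),\qquad
\bar f(t)=\begin{cases}f(\hat\theta(t-1)),&\beta_2<1,\\ h(\hat v(t))\nabla V(\hat\theta(t-1)),&\beta_2=1.\end{cases}\tag{10}$$

The next proof uses the mixingale decomposition of McLeish [13].

**Lemma 2.** With probability one (w.p.1) on $\mathcal B$, the series $\bar e(t)=\sum_{k>t}\alpha(k)e(k)$ converges and is $O(t^{-1/4})$.

*Proof:* Put $s=t-\lceil t^{1/4}\rceil$. Let $\theta_s=\hat\theta(s)$ if this point is in $\mathcal D_M$, and let $\theta_s$ be a fixed point of $\mathcal D_M$ otherwise. Define

$$X(t)=\begin{cases}F[g(\cdot,\theta_s)](t)-f(\theta_s),&\beta_2<1,\\ h(\hat v(s))\big(M_1g(t,\theta)-Eg(t,\theta)\big)_{\theta=\theta_s},&\beta_2=1.\end{cases}$$

On $\mathcal B$, Lemma 1 gives $\hat\theta(k)-\theta_s=O(t^{-3/4})$ and $g(k)-g(k,\theta_s)=O(t^{-3/4})$ for $s<k\le t$. In the exponential filters, older samples and bias corrections contribute $O(\rho^{t-s})$. For $\beta_2=1$, in addition,

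$$|h(\hat v_i(t))-h(\hat v_i(s))|\le\epsilon^{-2}|\hat v_i(t)-\hat v_i(s)|^{1/2}=O(t^{-3/8}).$$

In both cases, therefore,

$$e(t)=X(t)+O(t^{-3/8}).\tag{11}$$

By (8), $\|E_{t-j}X(t)\|\le C\rho^j$ for $0\le j\le t-s$. Write

$$X(t)=E_sX(t)+\sum_{j=0}^{t-s-1}(E_{t-j}-E_{t-j-1})X(t),\tag{12}$$

and sum over $t$ with the square summable weights $\omega_t=t^{1/4}\alpha(t)$. The first terms satisfy $\sum_t\omega_t\|E_sX(t)\|<\infty$. For fixed $j$, the other terms are martingale differences in $t$. Their weighted sum converges w.p.1, and by Doob's inequality the supremum of its partial sums has norm at most $C\rho^j(\sum_t\omega_t^2)^{1/2}$.

These bounds are summable in $j$, so $\sum_t\omega_tX(t)$ converges w.p.1. By (11), so does $\sum_t\omega_te(t)$ on $\mathcal B$. Summation by parts completes the proof. ∎

Section V needs one more consequence of this proof. Suppose that the model is static, $\beta_2<1$, $\alpha(t)=\bar\alpha/t$ with $\bar\alpha\le1$, and $\hat\theta$ never leaves the interior of $\mathcal D_M$. The constant in (11) is then deterministic and independent of $\bar\alpha$. Summing (12) with the weights $\alpha(t)$ gives

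$$E\sup_N\Big|\sum_{t\le N}\alpha(t)e(t)\Big|\le C\bar\alpha.\tag{13}$$

Let $\mathcal D_C$ be the set of interior points of $\mathcal D_M$ where $\nabla V=0$. The last part of the following theorem uses the Łojasiewicz inequality [14]: if $V$ is real analytic near $\theta_0$, then $|V-V(\theta_0)|^q\le C|\nabla V|$ near $\theta_0$, for some $q\in[\frac12,1)$. See [15] for its earlier use in stochastic gradient search.

**Theorem 1.** Consider the paths in $\mathcal B$ on which, for all large $t$ and some possibly random $c,C>0$,

$$\nabla V(\hat\theta(t))^\top\bar f(t+1)\ge c|\nabla V(\hat\theta(t))|^2,\qquad|\bar f(t+1)|\le C|\nabla V(\hat\theta(t))|.\tag{14}$$

On almost all of them, $V(\hat\theta(t))$ has a limit $V_\infty$ and $\hat\theta(t)\to\mathcal D_C$. The estimate converges to a single point if, for some $q\in[\frac12,1)$ and all large $t$,

$$|V(\hat\theta(t))-V_\infty|^q\le C|\nabla V(\hat\theta(t))|.\tag{15}$$

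This is the case if $V$ is real analytic in the interior of $\mathcal D_M$.

*Proof:* The sequence $\vartheta=\hat\theta-\bar e$ satisfies $\vartheta(t+1)=\vartheta(t)-\alpha(t+1)\bar f(t+1)$. Since $\nabla V$ is Lipschitz, Lemma 2 and (14) give, for large $t$,

$$V(\vartheta(t+1))\le V(\vartheta(t))-\alpha(t+1)\big(\tfrac c2|\nabla V(\hat\theta(t))|^2-Ct^{-1/2}\big).$$

Put $\ell(t)=|\nabla V(\hat\theta(t))|+t^{-1/4}$ and $W(t)=V(\vartheta(t))+C't^{-1/2}$. For $C'$ large enough,

$$W(t)-W(t+1)\ge c\,\ell^2(t)/t.\tag{16}$$

Thus $W$ decreases to a limit $V_\infty$, which is also the limit of $V(\hat\theta(t))$, and $\sum_t\ell^2(t)/t<\infty$.

The increments of $\ell$ are $O(1/t)$. If $\ell(t)\ge\delta$, then $\ell\ge\delta/2$ on $[t,(1+c\delta)t]$, and this interval contributes a fixed positive amount to the sum. Hence $\ell(t)\to0$, and $\hat\theta(t)\to\mathcal D_C$ by compactness.

Next, $U=W-V_\infty$ satisfies $0<U\le|V(\hat\theta)-V_\infty|+C\ell^2$. Under (15), $U^q\le C\ell$. Concavity and (16) give

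$$U^{1-q}(t)-U^{1-q}(t+1)\ge(1-q)\frac{U(t)-U(t+1)}{U^q(t)}\ge c\,\frac{\ell(t)}t .$$

Therefore $\sum_t\alpha(t)|\bar f(t)|<\infty$, so $\vartheta$ and $\hat\theta$ converge.

If $V$ is analytic, cover the compact set of cluster points, on which $V=V_\infty$, by finitely many Łojasiewicz neighbourhoods. The largest of their exponents gives (15). ∎

## IV. GLOBAL CONVERGENCE

### A. Monotonicity of the Average Updating Direction

Adding a constant to the gradient sequence changes both the numerator and the denominator of $F$, and the update may decrease along a given path. The following lemma shows that the *average* update increases whenever $\beta_1\le\beta_2$.

**Lemma 3.** Let $0\le\beta_1\le\beta_2<1$, let $x$ be any bounded, strictly stationary scalar process, and put $\Phi(\mu)=EF[x+\mu]$. On an interval of $\mu$ where $|x+\mu|\le K$,

$$\frac{\epsilon+\sigma^2/(2K)}{(\epsilon+K)^2}\le\frac{\Phi(\mu)-\Phi(\mu')}{\mu-\mu'}\le\frac2\epsilon,\qquad \sigma^2=E\big[M_2x^2-(M_2x)^2\big]\ge0.\tag{17}$$

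*Proof:* Write $g=x+\mu$, $m=M_1g$, $n=M_2g$ and $v=M_2g^2$. For $\delta>0$ put

$$r=\sqrt{v+\delta},\qquad \phi(v)=\frac1{r(\epsilon+r)^2},\qquad \Phi_\delta(\mu)=E\frac m{\epsilon+r}.$$

Since $\partial m/\partial\mu=1$ and $\partial v/\partial\mu=2n$,

$$\Phi_\delta'(\mu)=E\frac1{\epsilon+r}-E[mn\phi(v)].\tag{18}$$

Apply $M_1$ to the relation $(1-\beta_2)g^2(t)=v(t)-\beta_2v(t-1)$, and insert $M_1v(t)=\beta_1M_1v(t-1)+(1-\beta_1)v(t)$. The result is

$$M_1g^2(t)=v(t)+\frac{(\beta_2-\beta_1)(1-\beta_1)}{1-\beta_2}\sum_{k\ge1}\beta_1^{k-1}\big(v(t)-v(t-k)\big).\tag{19}$$

The function $\phi$ is positive and decreasing, so its primitive $P$ is concave. Hence

$$\big(v(t)-v(t-k)\big)\phi(v(t))\le P(v(t))-P(v(t-k)).$$

The right-hand side has mean zero by stationarity. The coefficient in (19) is nonnegative because $\beta_1\le\beta_2$, and $m^2\le M_1g^2$ by Jensen's inequality. It follows that $E[m^2\phi(v)]\le E[v\phi(v)]$. Using $2|mn|\le m^2+n^2$,

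$$|E[mn\phi(v)]|\le E[v\phi(v)]-\tfrac12E[(v-n^2)\phi(v)].$$

Here $v\phi(v)\le r/(\epsilon+r)^2$. The quantity $v-n^2$ is nonnegative and does not depend on $\mu$. Thus (18) gives

$$E\frac{\epsilon}{(\epsilon+r)^2}+\tfrac12E[(v-n^2)\phi(v)]\le\Phi_\delta'(\mu)\le\frac2\epsilon .$$

Use $r\le\sqrt{K^2+\delta}$, integrate in $\mu$, and let $\delta\to0$. ∎

The identity (19), with telescoping of $\log v$, was used by Xie and Li [16] to bound the average *size* of the update when $\beta_1\le\beta_2$. Lemma 3 applies that device to the derivative with respect to the mean. For $\beta_1=\beta_2$, monotonicity can also be read from the mean-variance form of ADAM given by Orvieto and Gower [17].

### B. The Scaled Gradient Behaviour

Let $\xi(t,\theta)=g(t,\theta)-Eg(t,\theta)$ be the gradient noise. Two symmetry conditions are considered, each for all $\theta\in\mathcal D_M$ and all components $i$.

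- **A2:** The random variables $\xi_i(t,\theta)$ and $-\xi_i(t,\theta)$ have the same distribution.
- **A3:** The processes $\xi_i(\cdot,\theta)$ and $-\xi_i(\cdot,\theta)$ have the same distribution.

A2 is condition A6 of [2]. A3 implies A2, and the two coincide when the gradient samples are independent. Two standard experiment designs satisfy A3.

*Periodic excitation.* Let the input be periodic and let $y=y_0+w$, where $y_0$ is the deterministic periodic response and the process $w$ is distributed as $-w$. Any stable linear filter driven by bounded symmetric i.i.d. noise gives such a $w$. Stack each period into one sample, so that (5) makes one update per period. The stacked model has the form (1) with a constant input. Its stationary $\psi$ and $\hat y$ are then deterministic, and $\xi=-\psi(\theta)w(t)$. So A3 holds for every such model, including recurrent networks that cannot represent the system.

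*Binary excitation.* Let $\hat y=\theta^\top u$ and $y=\theta^{\star\top}u+w$, where $u_1,\dots,u_d,w$ are mutually independent processes. Let each $u_i$ take the values $\pm1$ and be distributed as $-u_i$. Then $\xi_i=u_i\big(\sum_{j\ne i}(\theta_j-\theta_j^\star)u_j-w\big)$. So A3 holds even if $w$ is skewed and all signals are coloured.

Now apply Lemma 3 to $x=\xi_i(\cdot,\theta)$, between $\mu'=0$ and $\mu=\partial_iV(\theta)$, with $K=2G$. This gives

$$f_i(\theta)=\kappa_i(\theta)\,\partial_iV(\theta)+EF[\xi_i(\cdot,\theta)],\qquad\frac\epsilon{(\epsilon+2G)^2}\le\kappa_i(\theta)\le\frac2\epsilon.\tag{20}$$

The map $F$ is odd, so the last expectation vanishes under A3. When $\beta_1=\beta_2=0$, $F$ depends only on the present sample, and A2 suffices. This proves:

**Theorem 2.** Assume A3 and $\beta_1\le\beta_2<1$, or A2 and $\beta_1=\beta_2=0$. Then $f(\theta)=\operatorname{diag}(\kappa_i(\theta))\nabla V(\theta)$ in the interior of $\mathcal D_M$, with the bounds on $\kappa_i$ in (20).

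The average direction is thus exactly a diagonally scaled negative gradient. No limit in $\beta_2$ or $\epsilon$ is needed.

### C. Global Convergence to the Stationary Points

Theorem 2 implies (14). For $\beta_2=1$, (14) follows directly from (10), since $\hat v$ is bounded on $\mathcal B$. Theorem 1 therefore gives the main result.

**Theorem 3.** Assume M1, M2, G1, A1 and S1, and let $\epsilon>0$. Assume also one of the following:

- i) $\beta_2=1$;
- ii) $\beta_1=\beta_2=0$ and A2;
- iii) $0\le\beta_1\le\beta_2<1$ and A3.

Then, w.p.1 on $\mathcal B$, $V(\hat\theta(t))$ converges and $\hat\theta(t)\to\mathcal D_C$. If $V$ is real analytic in the interior of $\mathcal D_M$, then $\hat\theta(t)$ converges to a single point of $\mathcal D_C$.

The analysis in [2] lets $\epsilon\to0$, whereas Theorem 3 holds for each $\epsilon>0$. Case i) also holds for $\epsilon=0$ if eventually $\hat v_i\ge\delta_v>0$, as assumed in [2]. The proof is the same, with $h(v)=\max(v,\delta_v)^{-1/2}$. Case ii) needs $\epsilon>0$. For example, if $g=\theta\pm1$ with equal probabilities, then $E\operatorname{sign}(g)=0$ for all $|\theta|<1$, although only $\theta=0$ is stationary.

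### D. Global Convergence to the True System

For general random inputs the gradient noise is skewed, even when the disturbance is symmetric. Exact identification with a fixed $\beta_2<1$ is still possible under the following condition.

- **S2:** There is a $\theta^\star\in\mathcal D_M$ with $y(t)=\hat y(t,\theta^\star)+w(t)$, where the process $w$ is independent of $u$ and distributed as $-w$.

Put $\Delta=\hat y(\cdot,\theta)-\hat y(\cdot,\theta^\star)$ and $V^\star=V(\theta^\star)$. Then $V(\theta)-V^\star=\frac12\|\Delta\|^2$. Hence $\mathcal D_T=\{\theta\in\mathcal D_M:V(\theta)=V^\star\}$ is the set of models that reproduce the noise-free output.

**Lemma 4.** Assume S2 and $\beta_2<1$. There is a constant $C$, independent of $\theta$ and $\beta_2$, such that in the interior of $\mathcal D_M$

$$\Big|f_i(\theta)-\frac{\partial_iV(\theta)}{\epsilon+\|g_i(t,\theta)\|}\Big|\le C(1-\beta_2)^{1/8}\big(V(\theta)-V^\star\big)^{1/2}.\tag{21}$$

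*Proof:* Write $g_i=\zeta+\nu$, with $\zeta=(\psi\Delta)_i$ and $\nu=-(\psi w)_i$. Both terms have fading memory. Since $\psi$ depends only on $u$, the process $\nu$ is symmetric. Thus $EF[\nu]=0$ and $E\zeta=\partial_iV$. Also $\|\zeta\|\le C\|\Delta\|$.

Put $\gamma=1-\beta_2$, $r=\sqrt{M_2g_i^2}$, $r_0=\sqrt{M_2\nu^2}$ and $Z=(\epsilon+r)^{-1}-(\epsilon+r_0)^{-1}$. Then

$$f_i=E\frac{M_1\zeta}{\epsilon+r}+T,\qquad T=E[Z\,M_1\nu].\tag{22}$$

By (8), the covariances of $g_i^2$ and of $\nu^2$ decay exponentially. So $r^2$ and $r_0^2$ have variances at most $C\gamma$. Since $|\sqrt a-\sqrt b|^2\le|a-b|$,

$$\big\|r-\|g_i\|\big\|+\big\|r_0-\|\nu\|\big\|\le C\gamma^{1/4}.\tag{23}$$

The first term of (22) is therefore within $C\gamma^{1/4}\|\zeta\|$ of $\partial_iV/(\epsilon+\|g_i\|)$.

The term $T$ is bounded in two ways. First, (7) gives $\|Z\|\le\epsilon^{-2}\|\zeta\|$, so $|T|\le\epsilon^{-2}\|\nu\|\|\zeta\|$.

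Second, let $Q=(r+r_0)(\epsilon+r)(\epsilon+r_0)$, and let $\bar Q$ be the same expression with $\|g_i\|$ and $\|\nu\|$ in place of $r$ and $r_0$. Then $\bar Q\ge\epsilon^2\|\nu\|$ and $ZQ=-M_2(\zeta^2+2\zeta\nu)$. Hence

$$\bar QT=-E[M_2(\zeta^2+2\zeta\nu)\,M_1\nu]+E[Z(\bar Q-Q)M_1\nu].$$

The signal $M_1\nu$ has mean zero and fading memory. By (8), the first term is at most $\gamma\sum_kC\rho^k\|\zeta\|$ in modulus. By (23), the second is at most $C\gamma^{1/4}\|\zeta\|$. Thus $\|\nu\||T|\le C\gamma^{1/4}\|\zeta\|$.

Combining the two bounds gives $T^2\le C\gamma^{1/4}\|\zeta\|^2$, and (21) follows. ∎

The error in (21) vanishes on $\mathcal D_T$, which is why no bias remains. Define

$$\mathcal D_S=\{\theta:\ |\nabla V(\theta)|^2<C^\star(1-\beta_2)^{1/4}(V(\theta)-V^\star)\}.$$

Choose $C^\star$, independent of $\beta_2$, so large that the error vector in (21) has norm at most $|\nabla V|/(2(\epsilon+G))$ outside $\mathcal D_S$. A path that eventually avoids $\mathcal D_S$ then satisfies (14). Theorem 1 gives $\nabla V(\hat\theta(t))\to0$. Hence $V_\infty=V^\star$, and (15) holds with $q=1/2$. This proves:

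**Theorem 4.** Assume the standing conditions, S2 and $\beta_2<1$. Then, w.p.1 on $\mathcal B$, $\hat\theta(t)$ converges to a point of $\mathcal D_T$ or visits $\mathcal D_S$ infinitely often. Suppose also that

$$|\nabla V|^2\ge c\,(V-V^\star)\quad\text{in the interior of }\mathcal D_M.\tag{24}$$

Then, for each $\beta_1$ and $\epsilon$, there is a $\beta^\star<1$ such that for every fixed $\beta_2\in[\beta^\star,1)$, $\hat\theta(t)$ converges to a point of $\mathcal D_T$ w.p.1 on $\mathcal B$.

Under S2, condition (24) holds for every model whose output is linear in $\theta$, such as FIR and Volterra models. In that case $V$ is a convex quadratic minimized at $\theta^\star$, and no excitation condition is needed.

## V. COUNTEREXAMPLES

Fix $\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. All examples use the static scalar system

$$y=\theta^\star u+w,\qquad\theta^\star=0,\qquad\hat y=\theta u,\qquad g=\theta u^2-uw.\tag{25}$$

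Here $\frac12\le u\le\frac32$, and $w$ is bounded, has mean zero and is independent of $u$. The criterion is a strictly convex quadratic, so $\mathcal D_C=\mathcal D_T=\{0\}$ and (24) holds. Throughout, $b(t)$ denotes i.i.d. symmetric signs.

**Lemma 5.** Let the data in (25) satisfy A1 and S1, and let $f(\theta_0)<0$ for some $\theta_0>0$. Start (5) at $\theta_0$, with $\alpha(t)=\bar\alpha/t$. For a suitable $\mathcal D_M$ and all small $\bar\alpha$, the event $\mathcal B$ is certain and

$$P\big(\inf_t\hat\theta(t)>0\big)\ge1-C\bar\alpha .$$

*Proof:* Choose $B>\theta_0+1$ such that $\operatorname{sign}(\theta)g\ge1$ for $|\theta|\ge B$, and let $\mathcal D_M=[-B-2,B+2]$. While $\hat\theta$ is in this set, its steps are at most $\bar\alpha G/\epsilon$. Choose $L$ with $1-\beta_1^L>\beta_1^LG$. After $L$ consecutive samples above $B$, or below $-B$, the update points inwards. Thus $|\hat\theta(t)|\le B+1$ for all $t$ when $(L+1)\bar\alpha G/\epsilon\le1$. So $\mathcal B$ is certain and (13) applies.

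By continuity, $f<0$ on some interval $[a,\theta_0]$ with $0<a<\theta_0$. For small $\bar\alpha$, with probability at least $1-C\bar\alpha$, both the steps and the supremum in (13) are smaller than $(\theta_0-a)/3$.

Consider a passage from the last visit to $[\theta_0,\infty)$ down to the first point below $a$. It consists of one initial step, followed by steps whose average direction is upwards. On the event just described, the total descent is less than $\theta_0-a$. No such passage can therefore occur. ∎

The small gain is not a restriction. Replacing $(u,w)$ by $(ku,w/k)$ is equivalent to rescaling $\theta$ and multiplying the gain by $k^2$.

### A. A Symmetric Process with $\beta_1>\beta_2$

Define a stationary process $x_\lambda$ as follows. At each time, independently with probability $p$, it is reset to a new symmetric sign. Otherwise $x_\lambda(t)=\lambda x_\lambda(t-1)$. The time $N$ since the last reset has distribution $P(N=k)=p(1-p)^k$.

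Take $u=1$ and $w=-Ax_\lambda$. Then A1, A3 and S2 hold, and $f(0)=0$. S1 holds since the process forgets its past at each reset.

Let $\max(\beta_1,\sqrt{\beta_2})<\lambda<1$, and put $m=M_1x_\lambda$, $n=M_2x_\lambda$ and $v=r^2=M_2x_\lambda^2$. On $\{N=k\}$ one has $x_\lambda(t-j)=\lambda^{-j}x_\lambda(t)$ for $j\le k$, and $|x_\lambda(t-j)|\le\lambda^{-j}|x_\lambda(t)|$ for all $j$. The ratios $m/x_\lambda$, $n/x_\lambda$ and $v/x_\lambda^2$ are therefore bounded, and the last is at least $1-\beta_2$. As $k\to\infty$ they converge, uniformly in the earlier history, to

$$c_1=\frac{1-\beta_1}{1-\beta_1/\lambda},\qquad c_2=\frac{1-\beta_2}{1-\beta_2/\lambda},\qquad c_3=\frac{1-\beta_2}{1-\beta_2/\lambda^2}.$$

With $1/\lambda=1+\delta$,

$$c_3-c_1c_2=\Big(\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}\Big)\delta+O(\delta^2).$$

Since $\beta_1>\beta_2$, $\lambda$ can be fixed so that this is negative. Then $D=(v-mn)/r^3$ satisfies $|D|\le C\lambda^{-N}$, and $D\le-c\lambda^{-N}$ for $N\ge k_0$. The constants do not depend on $p$. For $1-p<\lambda$ it follows that

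$$ED\le p\Big(Ck_0-c\sum_{k\ge k_0}\big((1-p)/\lambda\big)^k\Big).$$

This is negative when $1-p$ is close enough to $\lambda$. Fix such a $p$.

The function $\theta\mapsto F[Ax_\lambda+\theta]$ is locally Lipschitz with a deterministic constant, and it is differentiable at $0$ because $v>0$. Hence

$$Af'(0)=E\Big[\frac1{\epsilon/A+r}-\frac{mn}{r(\epsilon/A+r)^2}\Big].$$

The integrand is dominated by the integrable variable $C\lambda^{-N}$, so $Af'(0)\to ED<0$ as $A\to\infty$. For large $A$, therefore, $f<0$ just to the right of $0$, and Lemma 5 applies.

### B. Marginal Symmetry and No Symmetry

Let $\beta_2>0$, $u=1$ and $w(t)=-b(t-1)(1+\eta b(t))$. The distribution of $w(t)$ is symmetric, so A2 holds. At $\theta=0$, $M_2g^2=1+2\eta M_2b+\eta^2$ and $EM_1g=0$. Expanding $h$ around $1$ gives

$$\begin{aligned}f(0)&=2\eta h'(1)\,E[M_1b(t-1)\,M_2b(t)]+O(\eta^2)\\&=2\eta h'(1)\frac{\beta_2(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}+O(\eta^2).\end{aligned}$$

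This is negative for small $\eta>0$, so Lemma 5 applies by continuity of $f$.

For $\beta_1=\beta_2=0$, skewed i.i.d. noise suffices, as in [4] and [9]. Take $u=1$, and let $w$ equal $-2$ with probability $1/3$ and $1$ otherwise. Then $f(0)=\frac23\big((\epsilon+2)^{-1}-(\epsilon+1)^{-1}\big)<0$.

### C. A Symmetric Disturbance with a Random Input

Let $\beta_2>0$ and $\beta_1\le\beta_2$. Take $u=1+\eta b$ and $w=-Ax_1$, where $x_1$ is the reset process with $\lambda=1$, independent of $b$. Then S2 holds and $f(0)=0$.

Write $F_\epsilon$ to show the dependence on $\epsilon$. Then $Af'(0)$ is the derivative of $EF_{\epsilon/A}[x_1u+\mu u^2]$ at $\mu=0$. Since $M_2u^2\ge1/4$, the pathwise derivative is bounded and converges uniformly as $A\to\infty$. It is even in $x_1$, and its dependence on past values of $x_1$ decays exponentially. As $p\to0$, $x_1$ is constant on any fixed window with probability tending to one. Hence, as $A\to\infty$ and $p\to0$,

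$$Af'(0)\to\frac{d}{d\mu}EF_0[u+\mu u^2]\Big|_{\mu=0}=\eta(1-\eta^2)J'(\eta),\qquad J(\eta)=EF_0[1+\eta b].$$

The equality holds because $F_0$ is scale invariant and $u+\mu u^2=1+\mu(1+\eta^2)+\eta(1+2\mu)b$.

The function $J$ is smooth near $0$. Expansion gives $J(\eta)=1-c_4\eta^2+O(\eta^3)$, where

$$c_4=\frac12+\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}-\frac32\,\frac{1-\beta_2}{1+\beta_2}\ge\frac{\beta_2}{1+\beta_2}>0.$$

The inequality holds because the middle term decreases in $\beta_1$ and $\beta_1\le\beta_2$. Thus $f'(0)<0$ for small $\eta>0$, followed by large $A$ and small $p$, and Lemma 5 applies.

The examples together prove:

**Theorem 5.** Let $\epsilon>0$, $\beta_1,\beta_2\in[0,1)$ and $\delta\in(0,1)$. There is a system (25), with an initial value and gains, such that the standing conditions hold, $\mathcal B$ is certain, and $\hat\theta(t)$ stays bounded away from $\mathcal D_C$ with probability at least $1-\delta$. Moreover:

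- a) if $\beta_1>\beta_2$, the system can be chosen to satisfy A3;
- b) if $(\beta_1,\beta_2)\ne(0,0)$, it can be chosen to satisfy A2;
- c) if $(\beta_1,\beta_2)\ne(0,0)$, it can be chosen to satisfy S2 and (24).

Theorems 3 and 5 establish the table of Section I. Part c) shows that the threshold $\beta^\star$ of Theorem 4 must depend on the system.

## VI. CONCLUSIONS

For gradient noise that is symmetric as a process, $\beta_1\le\beta_2$ is necessary and sufficient for global convergence of recursive ADAM on all systems considered here. In this region, which contains the default setting, the average update is exactly a diagonally scaled negative gradient. Under marginal symmetry alone, the two cases of [2] are the only ones that admit a general guarantee. With a symmetric output disturbance and gradient dominance, a fixed $\beta_2$ near one identifies the system exactly. As in [2], the convergence results are conditional on boundedness, and the stationary points reached in Theorem 3 need not be global minima.
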